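# At Matched Noise, Attention Approximates Autoassociative Sparse Distributed Memory for Every Set of Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Bricken and Pehlevan related Attention to Kanerva's Sparse Distributed Memory (SDM) by fitting an exponential to SDM's circle intersections. We ask for which radii $d$ and inverse temperatures $\beta$ the two reads agree on *every* set of patterns. We consider autoassociative memories of $n$-bit patterns with a neuron at every address, queried by a random stored pattern whose bits flip independently with probability $\varepsilon$. For large $n$ and parameters bounded away from their extremes, we determine the worst-case mean squared difference between the unthresholded reads up to constant factors. It has order $n^{-1/2}$ per bit when

$$1-2\varepsilon=(1-2d/n)^2=\tanh(\beta/n),$$

and it vanishes exactly when these equalities hold up to $o(n^{-1/4})$. The reads agree even though the weights need not. Consequently, one radius makes SDM an asymptotically Bayes-optimal denoiser for all data. We find the exponential number of neurons that this radius requires, and prove the same sharp rate for continuous SDM under matched von Mises–Fisher noise.

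## Introduction

SDM weights a stored pattern by the number of neurons near both the pattern and the query [2]. Attention weights it by an exponential of their similarity [3]. Bricken and Pehlevan [1] observed that the first weight is roughly exponential for nearby patterns. They fitted $\beta$ to it and found similar retrieval in experiments. Their analysis of the best radius assumes random patterns, which they identify as a limitation because learned representations are correlated.

Here we ask whether the data can be removed from the correspondence altogether. **Is there a radius and a temperature at which SDM and Attention return the same answer, whatever has been stored?**

Comparing weights suggests that there is not. The logarithm of the circle intersection is curved, and the intersection is also flat between each odd distance and the next even one. These features can keep the normalized weights a constant distance apart as the dimension grows.

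Nevertheless, the answer is yes for autoassociative recall from noisy queries. After reviewing the reads (Section 1), we determine their worst-case difference as a function of radius, temperature and noise (Section 2). The agreement comes from a stability property of Attention (Section 3). It yields a radius that is asymptotically optimal for all data (Section 4), and it persists when only an exponentially small fraction of addresses carry neurons (Section 5). We end with related work and limitations (Sections 6 and 7). The longer proofs are in the Appendix.

## 1 Review of the Two Read Operations

**Patterns.** Addresses lie in $\{\pm1\}^n$. A *memory* is any probability distribution $\pi$ on addresses. A list of patterns, with repetitions allowed, gives its empirical distribution. Restricting to lists does not change our suprema, since the errors are continuous in $\pi$ on a fixed support.

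An address $x$ carries a pointer $v(x)\in[-1,1]^n$. The memory is *autoassociative* if $v(x)=x$. More generally, $v$ is *$k$-local* if each pointer coordinate depends on at most $k$ address bits and each address bit affects at most $k$ pointer coordinates.

**Queries.** We draw $X\sim\pi$ and flip each bit independently with probability $\varepsilon$ to obtain $Y$. With $R=R(x,y)$ denoting Hamming distance, the likelihood is $P(x,y)=\varepsilon^R(1-\varepsilon)^{n-R}$.

**Reads.** Weights $K\ge0$ define the read

$$\langle v\rangle_K(y)=\frac{\sum_x\pi(x)K(x,y)v(x)}{\sum_x\pi(x)K(x,y)}.$$

If the denominator vanishes, the read is *empty* and equals zero.

For SDM, $K=I(R)$ is the size of the intersection of two Hamming balls of radius $d$ whose centres are $R$ apart. This is the pattern view of [1], before the final majority rule. For Attention, $K=\exp(\beta\,x\cdot y/n)$, so $\beta$ multiplies cosine similarity. We denote these reads by $\langle v\rangle_{\rm sdm}$ and $\langle v\rangle_{\rm att}$.

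The radius and the temperature each determine a noise level:

$$\delta=\frac dn,\qquad \varepsilon_d=2\delta(1-\delta),\qquad \varepsilon_\beta=\frac1{1+e^{2\beta/n}}.$$

Two successive rounds of flips at rate $\delta$, from pattern to neuron and from neuron to query, have overall rate $\varepsilon_d$. By Bayes' rule, Attention is the posterior mean under flips at rate $\varepsilon_\beta$.

**Standing assumptions.** Fix $\eta>0$. Throughout, $\varepsilon,\delta,\varepsilon_\beta\in[\eta,\frac12-\eta]$ and $n$ is sufficiently large. The threshold for $n$ and the positive constants in $c,C,O(\cdot),\asymp$ depend only on $\eta$, and on $k$ and $A$ where those appear. They never depend on the memory. Logarithms are natural, $H$ is binary entropy, and $D(\cdot\|\cdot)$ is binary relative entropy.

## 2 Matched Reads Agree for Every Set of Patterns

Define the worst-case difference and the mismatch by

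$$\mathcal E=\sup_\pi\frac1n\,\mathbb E\big\|\langle x\rangle_{\rm sdm}(Y)-\langle x\rangle_{\rm att}(Y)\big\|^2,\qquad \Delta=|\varepsilon_d-\varepsilon|+|\varepsilon_\beta-\varepsilon|.$$

**Theorem 1.** *Under the standing assumptions,*

$$\mathcal E\asymp\min\big\{1,\ n^{-1/2}+\sqrt n\,\Delta^2\big\}.$$

*The upper bound also holds for every $k$-local pointer map.*

The proof is in Appendices B.2 and B.3. There is no restriction on the number of patterns, their separation or their correlations. The matched parameters are

$$d^*=\frac n2\big(1-\sqrt{1-2\varepsilon}\big),\qquad \beta^*=\frac n2\log\frac{1-\varepsilon}{\varepsilon}.\tag{1}$$

Uniform agreement requires both matches. Tuning $\beta$ to $d$ is insufficient if the queries have a different noise level.

The temperature paired with $d$ is $\beta=n\operatorname{artanh}((1-2\delta)^2)$. This is more than four times the analytical coefficient $(n-2d)^2/(4n)$ in [1, Appendix B.2]. It corresponds to the slope of $\log I$ at distance $n\varepsilon_d>d$, whereas the regression in [1, Section 2] uses distances below $d$. By Lemma 8, that regression also underestimates the matched $\beta$ by order $n$. Either choice therefore leaves a constant worst-case error at every admissible noise level.

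Bricken and Pehlevan also introduced continuous SDM. Addresses are unit vectors, and a pattern's weight is the area shared by the caps $\{w:w\cdot x\ge1-2\delta\}$ and $\{w:w\cdot y\ge1-2\delta\}$.

**Theorem 2.** *Let $\delta\in[\eta,\frac12-\eta]$, $\rho=(1-2\delta)^2$ and $\beta=n\rho/(1-\rho^2)$. Let Attention use weights $e^{\beta x\cdot y}$. Given $X\sim\pi$, let $Y$ have density proportional to $e^{\beta X\cdot y}$ on $S^{n-1}$. Then, for large $n$, continuous SDM satisfies*

$$\sup_\pi\mathbb E\big\|\langle x\rangle_{\rm sdm}(Y)-\langle x\rangle_{\rm att}(Y)\big\|^2\asymp n^{-1/2},$$

*where $\pi$ ranges over probability distributions on $S^{n-1}$.*

The proof is in Appendix B.5.

## 3 The Reads Agree Although the Weights Need Not

**Proposition 3.** *For the uniform memory on the cube and every query, the normalized SDM and Attention weights have total variation distance at least $\frac12(1-2\delta)^2-o(1)$.*

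*Proof.* Read the parity $\chi(x)=\prod_i x_i$. Let $V=\sum_{i\le d}\binom ni$. Since $\sum_{i\le d}(-1)^i\binom ni=\binom{n-1}d$ and $V\sim\binom nd\frac{1-\delta}{1-2\delta}$,

$$\langle\chi\rangle_{\rm sdm}=\chi(y)\binom{n-1}{d}^{2}V^{-2}=\chi(y)\big((1-2\delta)^2+o(1)\big).$$

In contrast, $\langle\chi\rangle_{\rm att}=\chi(y)(1-2\varepsilon_\beta)^n=o(1)$. ∎

Putting $\chi(x)$ in every pointer coordinate shows that Theorem 1 cannot extend to arbitrary pointers.

For local pointers, however, matched Attention tolerates large changes in its weights. Write $z=(R-\varepsilon n)/\sqrt n$.

**Theorem 4.** *Let $A\ge1$ and $1\le b\le n^{1/4}$. Suppose that for all $x,y$ and every neighbour $y'$ of $y$,*

$$-A(b^2+z^2)\le\psi(x,y)\le Ab(b+|z|),\tag{2}$$

$$|\psi(x,y')-\psi(x,y)|\le A(b+|z|)/\sqrt n.\tag{3}$$

*Then for every memory and every $k$-local $v$,*

$$\frac1n\,\mathbb E\big\|\langle v\rangle_{Pe^\psi}-\langle v\rangle_P\big\|^2\le\frac{Cb^2}{\sqrt n}.$$

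The proof is in Appendix A.1. For example, one may multiply the pattern weights by arbitrary query-independent factors $e^{o(\sqrt n)}$ and change the read by only $o(1)$ in mean square per coordinate.

Once the query's parity is fixed, the flat steps of $I$ act essentially as such a factor. The curvature of $\log I$ contributes a term of order $z^2$. Theorem 4 absorbs both.

## 4 One Radius Is Asymptotically Optimal for All Data

The optimal radii in [1, Appendix B.5] are derived for random patterns. The radius in (1) depends only on the dimension and the query noise.

**Corollary 5.** *Let $d$ be the integer nearest $d^*$, and let $v$ be $k$-local. For every memory:*

1. *SDM's mean squared error per coordinate in estimating $v(X)$ is within $Cn^{-1/2}$ of the best achieved by any function of $Y$.*
2. *For binary pointers, the bit error rate of SDM's majority output is within $Cn^{-1/4}$ of the best possible.*

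*For autoassociation and a general admissible radius, the worst-case excess mean squared error vanishes if and only if $d=d^*+o(n^{3/4})$.*

*Proof.* Set $\beta=\beta^*$, so that Attention returns $m=\mathbb E[v(X)\mid Y]$. By orthogonality, the excess squared error of the SDM read $\hat m$ is $\mathbb E\|\hat m-m\|^2$. Theorem 1 gives the first and last claims. Given $Y$, the excess error probability at bit $j$ is $|m_j|\mathbf 1\{\operatorname{sign}\hat m_j\ne\operatorname{sign}m_j\}\le|\hat m_j-m_j|$. Cauchy–Schwarz gives the second claim. ∎

## 5 A Sparse Implementation

With $r$ neurons, $I$ is replaced by the number $N(x,y)$ of neurons within distance $d$ of both $x$ and $y$. Put

$$C_{\rm Wy}=\log2+H(\varepsilon)-2H(d^*/n)<\log2.$$

This is Wyner's common information between a uniform bit and its $\varepsilon$-noisy copy [4].

**Theorem 6.** *Let $d$ be the integer nearest $d^*$, and let $\beta=\beta^*$.*

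1. *Draw $r\ge\exp(nC_{\rm Wy}+n^{0.9})$ neuron addresses independently and uniformly. With probability at least $1-e^{-n}$, the bound*
$$\frac1n\mathbb E\|\langle v\rangle_N-\langle v\rangle_{\rm att}\|^2\le Cn^{-1/2}$$
*holds simultaneously for all memories and all $k$-local $v$.*
2. *For any $r\le\exp(nC_{\rm Wy}-n^{0.9})$ addresses, some one-pattern memory has an empty read with probability $1-o(1)$.*

The proof is in Appendix B.4. In the first part, the patterns may be chosen after the neurons.

## 6 Related Work

The closest work is [1], which supplies the correspondence and the continuous model. It approximates the weights at short distances and compares the reads experimentally. We know of no earlier vanishing bound on the difference between the reads that is uniform over memories. Classical SDM analyses concern capacity and retrieval [2, 5, 6], and Keeler [5] treats correlated patterns by adapting the neurons to the data. Our neurons do not depend on the data.

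Attention is also the update of a modern Hopfield network [7]. Its interpretation as a posterior mean is standard; see, for example, [8].

Theorem 4 concerns mismatched Bayesian estimation. For Gaussian noise, Verdú [9] showed that the excess error from a wrong prior, integrated over signal-to-noise ratios, is twice a relative entropy. Barbier [10] proves posterior concentration for general bounded priors after adding side information and averaging over its strength. Kadkhodaie et al. [11] compare denoisers with known and unknown noise levels for data of low intrinsic dimension. Our comparison holds at each fixed noise level, permits a wrong likelihood, and needs neither side information nor a condition on the data.

Several ingredients are borrowed. Expressing posterior means through ratios of the noisy marginal goes back to Robbins [12]. Identity (5) is a discrete relative of the entropy dissipation identity underlying [9]. The flat steps of $I$ are known in coding theory [13]. Our lower bounds use random coding, and their $\sqrt n$ scale is that of channel dispersion [14]. Theorem 6 adapts Wyner's covering construction [4].

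## 7 Discussion

An exponential fit to the weights and an approximation of the read lead to different temperatures. For the read, the relevant slope of $\log I$ is at the distance that typically separates two addresses sharing a neuron. When query noise produces that same distance, SDM approximates Bayesian denoising without adapting to the data.

*Limitations.* We analyse one read, averaged over queries. We do not treat iterated reads or adversarial queries. Our regime has $d$ and $\beta$ proportional to $n$, and our constants give no numerical guarantee at $n=64$. The lower bounds generally use exponentially large memories, so they are compatible with the experimental agreement in [1]. The matched radius also requires exponentially many neurons. Finally, learned Transformer values need not be local functions of their keys.

## 8 Conclusion

For autoassociative recall under independent bit flips, within the stated parameter range, Attention approximates SDM uniformly over patterns exactly when radius and temperature both match the query noise to within $o(n^{-1/4})$. The best worst-case mean squared difference has order $n^{-1/2}$.

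# Appendix

Write $\theta=\varepsilon/(1-\varepsilon)$ and $\theta_\beta=\varepsilon_\beta/(1-\varepsilon_\beta)$. Abbreviate $\langle\cdot\rangle=\langle\cdot\rangle_P=\mathbb E[\,\cdot\mid Y]$ and $\langle\cdot\rangle_\psi=\langle\cdot\rangle_{Pe^\psi}$.

## A Stability of Attention

### A.1 Proof of Theorem 4

Put

$$p(y)=\sum_x\pi(x)P(x,y),\qquad q(y)=\sum_x\pi(x)P(x,y)e^{\psi(x,y)},\qquad u=\log\frac pq=-\log\langle e^\psi\rangle.$$

Fix sets $S_1,\dots,S_n$ of at most $k$ coordinates, with each coordinate in at most $k$ sets. Let $y^j$ be $y$ with the bits in $S_j$ flipped, and define

$$\ell_j=\frac{P(x,y^j)}{P(x,y)}=\prod_{i\in S_j}\theta^{x_iy_i},\qquad \Lambda=\frac1n\sum_j\ell_j,\qquad \zeta=|z|+\sqrt n\,|\Lambda-1|.$$

**Moment bounds.** The variables $X_iY_i$ are independent and $\mathbb E\theta^{X_iY_i}=1$, so $\mathbb E\Lambda=1$. We use the bounded differences inequality [15]: if changing any one of $n$ independent inputs changes $\Phi$ by at most $a$, then $\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le e^{\lambda^2na^2/8}$. It gives $\mathbb Ee^{\lambda\zeta}\le Ce^{C\lambda^2}$ for $\lambda\ge0$. We claim that

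$$\|u(Y)\|_2\le Cb^2,\qquad \mathbb E\langle\zeta\rangle_\psi\le Cb^2.\tag{4}$$

Jensen's inequality and (2) give $u\le-\langle\psi\rangle\le A(b^2+\langle z^2\rangle)$. Also, $\Pr(u<-\lambda)\le e^{-\lambda}\mathbb Ee^\psi\le e^{Cb^2-\lambda}$. Together these prove the first bound. For the second, Jensen's inequality gives

$$\mathbb E\langle\zeta\rangle_\psi\le\mathbb E\log\langle e^\zeta\rangle_\psi=\mathbb E\log\langle e^{\zeta+\psi}\rangle+\mathbb Eu\le\log\mathbb Ee^{\zeta+\psi}-\mathbb E\psi\le Cb^2.$$

**Flipping the query.** Set $a_j=p(y^j)/p(y)$ and $a'_j=q(y^j)/q(y)$. By (3), both lie in $[1/C,C]$, and

$$a_j=\langle\ell_j\rangle,\qquad a'_j=\langle\ell_j\rangle_\psi+O(\omega),\qquad \omega=\frac{b+\langle|z|\rangle_\psi}{\sqrt n}\le2.$$

Since $y\mapsto y^j$ is a bijection, $\mathbb Ea_j=1$ and

$$\mathbb E\Big[a_j\log\frac{a_j}{a'_j}\Big]=\sum_yp(y^j)\big(u(y^j)-u(y)\big)=\mathbb E[u(1-a_j)].\tag{5}$$

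On $[1/C,C]^2$ we have $a\log(a/a')-a+a'\ge c(a-a')^2$. Averaging (5) over $j$, and using (4) and Cauchy–Schwarz,

$$\frac cn\sum_j\mathbb E(a_j-a'_j)^2\le\mathbb E[u(1-\Lambda)]+\mathbb E\langle\Lambda-1\rangle_\psi+C\,\mathbb E\omega\le\frac{Cb^2}{\sqrt n}.$$

As $\omega^2\le2\omega$, it follows that

$$\frac1n\sum_j\mathbb E\big(\langle\ell_j\rangle-\langle\ell_j\rangle_\psi\big)^2\le\frac{Cb^2}{\sqrt n}.\tag{6}$$

**Recovering the pointers.** Given $y$, each $x_i$ is an affine function of $\theta^{x_iy_i}$ with bounded coefficients. Hence $v_j(x)$ is a linear combination of the products $\prod_{i\in S}\theta^{x_iy_i}$, where $S$ ranges over subsets of the bits on which $v_j$ depends. The coefficients are bounded and do not depend on $x$. List these subsets in $2^k$ rounds, padding with empty sets, and apply (6) to each round. ∎

### A.2 Atypical Distances Can Be Ignored

Let $\Omega=\{(x,y):|z|\le n^{1/3}\}$. Call $G(x,y)\ge0$ *tame* if

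$$G\ge e^{-C\sqrt n}\ \text{ whenever }|z|\le n^{1/4},\qquad \mathbb E[G\mathbf 1_{\Omega^c}]\le e^{-n^{0.6}}.$$

The second condition holds if $G\le e^{Cb(b+|z|)}$ with $1\le b\le n^{1/4}$. Indeed, Cauchy–Schwarz then bounds the expectation by $e^{Cb^2-cn^{2/3}}$.

**Lemma 7.** *Let $G,G'$ be tame. Suppose that $G'=(1+O(n^{-1/2}))G$ on $\Omega$ whenever $y$ belongs to a set $\mathcal Y$. Then for any vector-valued $v$ with $\|v\|\le1$,*

$$\mathbb E\big[\|\langle v\rangle_{PG}-\langle v\rangle_{PG'}\|^2\,\mathbf 1_{Y\in\mathcal Y}\big]\le Cn^{-1/2}.$$

*Proof.* By the Markov and Chebyshev inequalities, $\Pr(|z|\le n^{1/4}\mid Y)\ge\frac12$ outside an event of probability $Cn^{-1/2}$. For the remaining queries, $\langle G\rangle\ge\frac12e^{-C\sqrt n}$. On them, the expected share of the $PG$ weight outside $\Omega$ is at most $2e^{C\sqrt n-n^{0.6}}$. The same holds for $G'$. For $y\in\mathcal Y$, the two weight distributions conditioned on $\Omega$ differ by $O(n^{-1/2})$ in total variation. ∎

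We apply this lemma to pointers after dividing them by $\sqrt n$.

## B SDM Calculations

### B.1 The Circle Intersection

For $0\le s\le2\delta$, define

$$f(s)=s\log2+(1-s)H\Big(\frac{\delta-s/2}{1-s}\Big),\qquad \phi(s)=1-\frac{(1-2\delta)^2}{(1-s)^2}.$$

Direct calculation gives

$$f'=\tfrac12\log\phi<0,\qquad f''\le-4\eta^2,\qquad f'(\varepsilon_d)=\log\frac{\varepsilon_d}{1-\varepsilon_d},\qquad f(\varepsilon_d)+H(\varepsilon_d)=2H(\delta).\tag{7}$$

The last identity is the entropy chain rule for two independent Bernoulli$(\delta)$ bits and their sum modulo two. The only singularity of $f'$ is logarithmic, so

$$|f(s)-f(s')|\le C|s-s'|\log(e/|s-s'|).\tag{8}$$

Call the distances with $|R/n-\varepsilon_d|\le\eta^2$ the *bulk*. Since $2\delta-\varepsilon_d=2\delta^2$, the ratio $R/n$ stays bounded away from $0$ and $2\delta$ there.

**Lemma 8.** *We have $I(2i-1)=I(2i)$, and $I(R)=0$ for $R>2d$. For $R\le2d$,*

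$$\log I(R)=nf(R/n)+O(\log n).$$

*In the bulk,*

$$I(R)\asymp n^{-1}e^{nf(R/n)},\qquad \log\frac{I(R+2)}{I(R)}=2f'(R/n)+O(1/n).$$

*Proof.* Flip a bit of $y$ on which $x$ and $y$ agree, and pair the neurons that differ only in that bit. A pair's contribution to the intersection drops by one if its other $n-1$ bits are at distance exactly $d$ from both $x$ and $y$. Otherwise it is unchanged. There are no such pairs when $R$ is odd. When $R=2i$, there are

$$c_i=\binom{2i}{i}\binom{n-1-2i}{d-i}.$$

The balls are disjoint for $R>2d$, so $I(R)=\sum_{i=\lceil R/2\rceil}^dc_i$. Stirling's formula gives $\log c_i=nf(2i/n)+O(\log n)$. Monotonicity of $f$ and (8) yield the global estimate.

For $\eta n/4\le i\le d$, with $c_{d+1}=0$,

$$\frac{c_{i+1}}{c_i}=\frac{2(2i+1)}{i+1}\cdot\frac{(d-i)(n-1-d-i)}{(n-1-2i)(n-2-2i)}=\phi(2i/n)+O(1/n).$$

The function $\phi$ is Lipschitz and at most $1-4\eta^2$, so these terms decay geometrically. In the bulk, $I(R)\asymp c_{\lceil R/2\rceil}$, and Stirling's formula gives the first estimate. The quotient $I(R+2)/I(R)$ is the average of the displayed ratios with weights $c_i$. It therefore equals $\phi(R/n)+O(1/n)$. Since $\phi$ is bounded below in the bulk, the second estimate follows. ∎

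For $\varepsilon<2\delta$, set

$$F(s)=f(s)-f(\varepsilon)-(s-\varepsilon)\log\theta,\qquad g(R)=nI(R)\,e^{-nf(\varepsilon)}\,\theta^{-(R-\varepsilon n)}.$$

Then $Pg$ is a constant multiple of $I$. By Lemma 8, $\log g(R)$ equals $nF(R/n)$ up to $O(1)$ in the bulk, and up to $O(\log n)$ for all $R\le2d$. The function $F$ is concave and $F(\varepsilon)=0$. When $|\varepsilon-\varepsilon_d|\le\eta^2$, equation (7) gives $F'(\varepsilon)=O(|\varepsilon-\varepsilon_d|)$.

### B.2 The Upper Bound in Theorem 1

The error is at most $4$, so we may assume $\Delta\le\frac12n^{-1/4}$. Put $b=1+\sqrt n\Delta\le n^{1/4}$. It suffices to bound the mean squared difference between each read and $\langle v\rangle$ by $Cb^2/\sqrt n$ per coordinate.

For Attention, apply Theorem 4 with $\psi=(R-\varepsilon n)\log(\theta_\beta/\theta)$, noting that $\log(\theta_\beta/\theta)=O(\Delta)$.

For SDM, concavity gives $nF(R/n)\le Cb|z|$. In the bulk, Taylor's theorem also gives $nF(R/n)\ge-C(b|z|+z^2)$. Thus $\log g$ satisfies (2) in the bulk. It satisfies the upper bound in (2) everywhere, because $|z|\ge c\sqrt n$ outside the bulk. Hence $g$ is tame. Lemma 8 further gives, in the bulk,

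$$|\log g(R+2)-\log g(R)|\le C(b+|z|)/\sqrt n.$$

For $\sigma=\pm1$, let $\psi_\sigma(R)$ interpolate $\log g$ linearly between the bulk integers with $(-1)^R=\sigma$. Extend it as a constant beyond the first and last such integers. For $\nu=\pm1$, define

$$\psi^\nu(x,y)=\psi_{\nu\chi(x)}\big(R(x,y)\big).$$

The subscript does not depend on $y$, so the preceding estimates show that $\psi^\nu$ satisfies (2) and (3) everywhere. In particular, $e^{\psi^\nu}$ is tame.

Since $(-1)^R=\chi(x)\chi(y)$, we have $e^{\psi^\nu}=g$ on $\Omega$ whenever $\chi(y)=\nu$. On those queries, Lemma 7 replaces the SDM read by $\langle v\rangle_{\psi^\nu}$. Theorem 4 compares the latter with $\langle v\rangle$. Summing over $\nu=\pm1$ completes the proof. ∎

### B.3 The Lower Bound in Theorem 1

If $\varepsilon n>2d-2\sqrt n$, store a single pattern. With probability at least $c$, the query is farther than $2d$ from it. The SDM read is then empty while Attention returns the pattern, so $\mathcal E\ge c$. Assume from now on that $\varepsilon n\le2d-2\sqrt n$.

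**A family of memories.** Take a subcube with $h\in\{n,\lfloor n/2\rfloor\}$ free coordinates. Give each of its points weight

$$\tau=\varepsilon_\beta^{\varepsilon h}(1-\varepsilon_\beta)^{(1-\varepsilon)h}.$$

Add $M=\lceil\tau2^h\rceil$ independent uniform points $X_1,\dots,X_M$ of the subcube, each with weight one, and normalize. We bound the error averaged over this random memory. The query comes from an added point with probability at least $\frac12$. By symmetry, take that point to be $X_1$.

Let $t$ and $j$ count the flips in the fixed and free coordinates, respectively. Condition on $Y,X_2,\dots,X_M$, which determine $t$. The flips in the free coordinates are independent of this information, so $j\sim{\rm Bin}(h,\varepsilon)$.

For either kernel $K$, viewed as a function of distance, the read is $w_KX_1+(1-w_K)\mu_K$. Here $\mu_K$ is fixed by the conditioning, and

$$w_K=\frac{K(t+j)}{K(t+j)+B_K},\qquad B_K=\tau Z_K+\sum_{i=2}^MK(R(X_i,Y)),\qquad Z_K=\sum_{i=0}^h\binom hiK(t+i).$$

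Given $Y$, the sum over added points has mean at most $\tau Z_K$. By the Markov and Chebyshev inequalities, with probability at least $3/8$,

$$|t-\varepsilon(n-h)|\le\sqrt n\quad\text{and}\quad \tau Z_K\le B_K\le5\tau Z_K\ \text{ for both kernels}.\tag{9}$$

Call $j$ *central* if $|j-\varepsilon h|\le\sqrt n$. Each central value has probability at least $c/\sqrt n$. Given such a value, the coordinate variances of $X_1$ sum to $4j(h-j)/h\ge cn$. The conditional squared difference between the reads is therefore at least $cn(w_{\rm att}-w_{\rm sdm})^2$ in expectation. We obtain the following criterion.

> **(★)** If (9) implies $|w_{\rm att}-w_{\rm sdm}|\ge c$ for at least $L$ central values of $j$, then $\mathcal E\ge c'L/\sqrt n$.

On (9), our choice of $\tau$ gives

$$\frac{w_{\rm att}}{1-w_{\rm att}}=\kappa\,\theta_\beta^{\,j-\varepsilon h},\qquad \tfrac15\le\kappa\le1,\tag{10}$$

where $\kappa$ does not depend on $j$.

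**The term $n^{-1/2}$.** Take $h=n$ and two values $j=2i-1,2i$ within distance two of $\varepsilon n$. They give the same $w_{\rm sdm}$ by Lemma 8. By (10), their values of $w_{\rm att}$ differ by at least a constant. Thus (★) applies with $L=1$.

**The mismatch term.** Put $T=n\Delta^2$. We may now assume that $T$ exceeds a large constant. For $s\in\{\varepsilon,(\varepsilon+\varepsilon_d)/2\}$ and $R\le2d$ with $|R-ns|\le3\sqrt n$,

$$\log g(R)=nF(s)+O(T^{2/3}).\tag{11}$$

Indeed, if $\Delta\le\eta^2/2$, these distances are in the bulk and $F'=O(\Delta+n^{-1/2})$ between $s$ and $R/n$. The error is then $O(\sqrt T)$. Otherwise $T\asymp n$, and (8) bounds the error by $O(\sqrt n\log n)$.

Let $J\sim{\rm Bin}(h,\varepsilon)$ and $D_0=D(\varepsilon\|\varepsilon_\beta)$. Then

$$\frac{I(t+j)}{\tau Z_{\rm sdm}}=\theta^{\,j-\varepsilon h}\,e^{hD_0}\,\frac{g(t+j)}{\mathbb E_Jg(t+J)}.$$

On (9), for central $j$, equation (11) therefore gives

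$$\log\frac{w_{\rm sdm}}{1-w_{\rm sdm}}=(j-\varepsilon h)\log\theta+U_h+O(T^{2/3}),\qquad U_h=hD_0-\log\mathbb E_Jg(t+J).\tag{12}$$

We show that one of the two choices of $h$ makes $|U_h|\ge cT$. By (7),

$$\Gamma:=2H(\delta)-f(\varepsilon)-H(\varepsilon)=F(\varepsilon_d)-D(\varepsilon_d\|\varepsilon).$$

The bounded concave function $f+H$ has its maximum at $\varepsilon_d$ and has bounded second derivative nearby. Hence $0\le\Gamma\le C(\varepsilon-\varepsilon_d)^2$.

For $h=n$, use $\sum_R\binom nRI(R)=V^2$ and $V\asymp n^{-1/2}e^{nH(\delta)}$. These give $\mathbb E_Jg(J)\asymp e^{n\Gamma}$, so

$$U_n=n(D_0-\Gamma)+O(1).\tag{13}$$

For $h=\lfloor n/2\rfloor$, a change of measure to ${\rm Bin}(h,\varepsilon_d)$ gives

$$\Pr\big(|J-h\varepsilon_d|\le\sqrt n\big)\ge\tfrac34\exp\big(-hD(\varepsilon_d\|\varepsilon)-C\sqrt T\big).$$

On this event, apply (11) at $s=(\varepsilon+\varepsilon_d)/2$. Strong concavity gives $F(s)\ge\frac12F(\varepsilon_d)+\frac12\eta^2(\varepsilon-\varepsilon_d)^2$. Consequently,

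$$U_{\lfloor n/2\rfloor}\le\tfrac n2(D_0-\Gamma)-\tfrac12\eta^2n(\varepsilon-\varepsilon_d)^2+O(T^{2/3}).\tag{14}$$

Fix a small $c_0\in(0,\frac12]$. If $|D_0-\Gamma|\ge c_0\Delta^2$, use (13). Otherwise Pinsker's inequality gives

$$2(\varepsilon-\varepsilon_\beta)^2\le D_0\le C(\varepsilon-\varepsilon_d)^2+c_0\Delta^2.$$

Thus $(\varepsilon-\varepsilon_d)^2\ge c\Delta^2$, with $c$ independent of $c_0$. For small enough $c_0$, equation (14) gives $U_{\lfloor n/2\rfloor}\le-c'T$.

Use the resulting $h$, and consider $|j-\varepsilon h|\le c''\min\{T,\sqrt n\}$ for a small constant $c''$. By (10) and (12):

- If $U_h>0$ and $j\ge\varepsilon h$, then $w_{\rm att}\le\frac12$ and $w_{\rm sdm}\ge0.9$.
- If $U_h<0$ and $j\le\varepsilon h$, then $w_{\rm att}\ge\frac16$ and $w_{\rm sdm}\le0.1$.

Criterion (★) now gives $\mathcal E\ge c\min\{1,\sqrt n\Delta^2\}$. ∎

### B.4 Proof of Theorem 6

Here $\varepsilon_d=\varepsilon+O(1/n)$, so (7) gives $f(\varepsilon)=\log2-C_{\rm Wy}+O(1/n)$. By Lemma 8,

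$$2^{-n}I(R)=\exp\big(-nC_{\rm Wy}+O(n^{5/6})\big)\quad\text{on }\Omega.\tag{15}$$

For the first part, $N(x,y)$ is binomial with mean $r2^{-n}I(R)\ge n^3$ on $\Omega$. The Chernoff bound and a union bound show that all these counts are within a factor $1\pm n^{-1/2}$ of their means, except with probability $2\cdot4^ne^{-n^2/3}$.

Define $G$ by

$$PG=\alpha N,\qquad \alpha=\frac{n2^n}{r}\,e^{-nf(\varepsilon)-nH(\varepsilon)}.$$

Its mean over the neuron addresses is $g$. On the event above, $G=(1+O(n^{-1/2}))g$ throughout $\Omega$.

For fixed $x$, the quantity $Q_x=\sum_{y:(x,y)\notin\Omega}P(x,y)G(x,y)$ is a sum of independent contributions from the neurons. Each contribution lies in $[0,\alpha V]$, and

$$\alpha V\le Cn\,e^{n(H(\delta)-H(\varepsilon))}\le e^{-cn}.$$

Its mean is $\mu=\mathbb E[g\mathbf 1_{\Omega^c}]\le e^{-cn^{2/3}}$. The inequality $e^a\le1+2a$ on $[0,1]$ gives $\mathbb Ee^{Q_x/(\alpha V)}\le e^{2\mu/(\alpha V)}$. Hence $Q_x\le2\mu+3n\alpha V$ for every $x$, except with probability $2^ne^{-3n}$.

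On these two events, $G$ is tame for every $\pi$. Lemma 7 and Theorem 1 prove the first part.

For the second part, fix the neurons and choose the single stored pattern uniformly. Given the flips, the expected value of $N(X,Y)$ is $r2^{-n}I(R)$. By (15),

$$\Pr(N(X,Y)>0)\le\Pr(\Omega^c)+\exp\big(-n^{0.9}+O(n^{5/6})\big)=o(1).$$

Some pattern therefore satisfies the same bound. ∎

### B.5 Continuous SDM: Proof of Theorem 2

In this section, put $s=x\cdot y$, $z=\sqrt n(s-\rho)$ and $P\propto e^{\beta s}$. The density of $X\cdot Y$ is proportional to $e^{\beta s}(1-s^2)^{(n-3)/2}$. Its mode is $\rho+O(1/n)$. Its logarithm has second derivative at most $-(n-3)$ everywhere and at least $-Cn$ near $\rho$. Thus the density of $z$ is at most $Ce^{-cz^2}$ and is bounded below on each fixed bounded interval. In particular, Lemma 7 applies unchanged.

**The cap intersection.** Project a uniform neuron onto a plane containing $x$ and $y$. Its direction is uniform and independent of its length $\varrho$, and $\Pr(\varrho>a)=(1-a^2)^{(n-2)/2}$. Given $\varrho>\sqrt\rho$, the two activating arcs overlap in an angle $(2\arccos(\sqrt\rho/\varrho)-\arccos s)_+$. Integrating, the normalized intersection is zero for $s\le2\rho-1$ and otherwise equals

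$$I_c(s)=\frac1{2\pi}\int_{2\rho-1}^s\frac{e^{(n-2)f_c(a)}}{\sqrt{1-a^2}}\,da,\qquad f_c(a)=\frac12\log\Big(1-\frac{2\rho}{1+a}\Big).$$

The function $f_c$ is increasing, with $f_c''\le-c$ and $nf_c'(\rho)=\beta$. On a small fixed interval around $\rho$, Laplace's method at the upper endpoint gives $I_c=(1+O(1/n))I_c'/(nf_c')$. Therefore

$$(\log I_c)'=nf_c'+O(1),\qquad (\log I_c)''=(\log I_c)'\big[(\log I_c')'-(\log I_c)'\big]=O(n).$$

Let $G(s)=e^{-\beta(s-\rho)}I_c(s)/I_c(\rho)$. On that interval,

$$-C(1+z^2)\le\log G\le C-cz^2.\tag{16}$$

The bound $I_c\le e^{(n-2)f_c}$ and concavity give $G\le Cn$ everywhere. Hence $G$ is tame.

Let $\psi$ be $\log G$ multiplied by a fixed smooth cutoff that is supported in this interval and equals one near $\rho$. On $[-1,1]$,

$$-C(1+z^2)\le\psi\le C,\qquad |\psi'|\le C\sqrt n(1+|z|),\qquad |\psi''|\le Cn.$$

By Lemma 7, we may replace the SDM read by $\langle x\rangle_\psi$ in the upper bound.

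**Upper bound.** Define $p,q,u$ as in Appendix A.1, now using densities on the sphere. The proof of (4), with $b=1$ and $\zeta=|z|$, gives $\|u\|_2\le C$ and $\mathbb E\langle|z|\rangle_\psi\le C$.

Let $\mathcal L$ be the spherical Laplacian in $y$. For $K=e^{\beta s+\psi}$, the relation $(1-\rho^2)\beta=n\rho$ gives

$$\frac{\mathcal LK}K=(\beta+\psi')\big[(1-s^2)(\beta+\psi')-(n-1)s\big]+(1-s^2)\psi''=O\big(n^{3/2}(1+|z|)\big).$$

The same estimate holds with $\psi=0$. Integration by parts now yields

$$\mathbb E\|\nabla u\|^2=\mathbb E\frac{\mathcal Lq}q-\mathbb E\Big[u\frac{\mathcal Lp}p\Big]\le Cn^{3/2}.$$

With $\Pi$ denoting projection orthogonal to $y$,

$$\nabla u=\beta\,\Pi\big(\langle x\rangle-\langle x\rangle_\psi\big)-\Pi\langle\psi'x\rangle_\psi.$$

Since $|\psi'|\le Cn$, the last term has mean square at most $Cn\,\mathbb E\langle|\psi'|\rangle_\psi\le Cn^{3/2}$. As $\beta\asymp n$, the tangential difference between the reads has mean square $O(n^{-1/2})$.

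The radial difference has absolute value at most $\min\{2,(\langle|z|\rangle+\langle|z|\rangle_\psi)/\sqrt n\}$. Its mean square is also $O(n^{-1/2})$.

**Lower bound.** Normalize both kernels to integrate to one against the uniform probability measure. They become $P$ and $PG/\mathbb EG$. By (16), $\mathbb EG\ge c$, and there is a constant $z_0$ such that $G/\mathbb EG\le1/100$ whenever $|z-z_0|\le1$.

Put $s_0=\rho+z_0/\sqrt n$ and $\tau=P(s_0)$. Store the uniform measure with mass $\tau$, together with $\lceil\tau\rceil$ independent uniform points of mass one. As in Appendix B.3, the query comes from an added point $X_1$ with probability at least $\frac12$. Given $Y$, both background weights lie in $[\tau,5\tau]$ with probability at least $\frac12$.

Independently of $Y$ and the other points, $s=X_1\cdot Y$ lies in $[s_0,s_0+1/\beta]$ with probability at least $c/\sqrt n$. On these events, $w_{\rm att}\ge1/6$ and $w_{\rm sdm}\le e/100$. Given $Y$ and $s$, the coordinate variances of $X_1$ sum to $1-s^2\ge c$. The mean squared difference between the reads is therefore at least $c/\sqrt n$.

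Finally, the uniform component can be approximated by a finite list, because both kernels are continuous and both denominators are at least $\tau$. ∎
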